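# ON SECOND-ORDER DINI BOUNDS ALONG HÖRMANDER VECTOR FIELDS: AUTOMATIC CONTINUITY IN CORANK ONE AND ITS GENERIC FAILURE IN HIGHER CORANK

Claude

*Autonomous unpublished manuscript*

We consider real functions on a domain of $\mathbb R^n$ whose second-order upper Dini derivatives along a system of $m$ smooth Hörmander vector fields are bounded below, and whose first-order ones are finite and satisfy a sign condition. For the bound zero these are exactly the functions convex along the system. We prove that all such functions are locally Lipschitz for the Carnot–Carathéodory distance if the fields span at least $n-1$ dimensions on a dense set. No semicontinuity, measurability or local boundedness is assumed.

The corank condition is sharp. Every Hörmander system of $m\le n-2$ pointwise independent fields admits, after a generic smooth or real-analytic rotation, a convex function with dense graph. If $n\ge 2m+1$, the function can be taken affine along the rotated system. Rotations preserve the distance, so automatic continuity is not determined by the sub-Riemannian metric, even in step two.

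**Keywords**: nonsmooth analysis, second-order Dini derivatives, convexity along vector fields, Hörmander condition, automatic continuity

**2020 MSC**: main 26B25, secondary 49J52, 53C17, 26A27

## 1. DINI DERIVATIVES ALONG VECTOR FIELDS

A Dini derivative sees a function along one curve only. For this reason the convexity test of Ivanov [7], which extends that of Huang and Ng [6], needs no joint continuity. In $\mathbb R^n$ continuity comes afterwards, because finite convex functions are locally Lipschitz. We ask whether it still comes when only the directions of a control system can be tested.

Throughout, $M\subset\mathbb R^n$ is open and connected, and $X=(X_1,\dots,X_m)$ is a *Hörmander system* on $M$. This means that the $X_i$ are $C^\infty$ vector fields which, together with their iterated brackets, span $\mathbb R^n$ at every point. For $u\in\mathbb R^m$ put $X_u=\sum u_iX_i$, and let $\varphi^u_t$ be the flow of $X_u$. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$. The *rank* of $X$ at $x$ is the dimension of the span of the $X_i(x)$, and the *corank* is $n$ minus the rank.

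The Carnot–Carathéodory distance $d(x,y)$ is the infimum of $\sum|t_j|$ over all representations $y=\varphi^{u_k}_{t_k}\circ\dots\circ\varphi^{u_1}_{t_1}(x)$ with unit vectors $u_j$. By the Chow–Rashevskii theorem, it is finite and induces the usual topology (see Montgomery [12]).

For an arbitrary function $f:M\to\mathbb R$ define

$$f'_+(x;u)=\limsup_{t\downarrow0}t^{-1}\big(f(\varphi^u_t x)-f(x)\big),$$

$$f''_+(x;u)=\limsup_{t\downarrow0}2t^{-2}\big(f(\varphi^u_t x)-f(x)-tf'_+(x;u)\big).$$

Given $\alpha\in\mathbb R$, we consider the following conditions, required for all $x\in M$ and all unit vectors $u$:

$$f'_+(x;u)\ \text{is finite},\qquad f'_+(x;u)+f'_+(x;-u)\ge0,\qquad f''_+(x;u)\ge\alpha. \tag{1.1}$$

**Lemma 1.** *Conditions (1.1) hold iff $g(t)=f(\varphi^u_tx)-\alpha t^2/2$ is convex on its interval of definition for every $x\in M$ and every unit vector $u$.*

*Proof.* In one dimension, Theorem 3 of [7] says that an upper semicontinuous function $g$ on an open interval is convex iff $g'_+(t;1)+g'_+(t;-1)\ge0$ and $g''_+(t;\pm1)\ge0$ everywhere. Here

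$$g'_+(t;\pm1)=f'_+(\varphi^u_tx;\pm u)\mp\alpha t,\qquad g''_+(t;\pm1)=f''_+(\varphi^u_tx;\pm u)-\alpha.$$

Finiteness of $g'_+(t;\pm1)$ implies upper semicontinuity of $g$, and convexity of $g$ implies this finiteness. □

In particular, (1.1) gives, for every $u\in\mathbb R^m$ and $s\le\tau\le t$,

$$f(\varphi^u_\tau x)\le\max\{f(\varphi^u_sx),f(\varphi^u_tx)\}+|\alpha|\,|u|^2(t-s)^2. \tag{1.2}$$

For $\alpha=0$ we obtain the *$X$-convex* functions of Bardi and Dragoni [2]. For the left-invariant horizontal fields of a Carnot group these are the horizontally convex functions of Danielli, Garofalo and Nhieu [4].

Horizontally convex functions are locally Lipschitz without further hypotheses on Heisenberg groups (Balogh and Rickly [1]) and on Carnot groups of step two (Rickly [14], Sun and Yang [15]). On arbitrary Carnot groups this was proved for functions which are locally bounded above (Magnani [10]) or measurable [14]. For general Hörmander systems, Magnani and Scienza [11] proved it for $X$-convex functions which are locally bounded above.

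We show that the last hypothesis can be removed for every system of corank at most one (Theorem 1). For pointwise independent fields of larger corank it cannot be removed after a generic rotation, whatever system we start from (Theorem 2).

The word *generic* means "outside a meagre set". We use the Kuratowski–Ulam theorem [13] in the following form: a meagre subset of a product of two separable metric spaces has a meagre section over a generic point of the first factor.

## 2. SYSTEMS OF CORANK AT MOST ONE

Brackets of fields tangent to a submanifold are tangent to it. Therefore the Hörmander condition has the following consequence.

(T) *If $S$ is a submanifold of dimension less than $n$, then the points at which all $X_i$ are tangent to $S$ form a closed nowhere dense subset of $S$.*

All submanifolds are embedded. The next lemma is a category version of the dimension-raising argument of Krener [8].

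**Lemma 2.** *Let $K\subset M$. Suppose that, for every $x\in K$ and every $i$, the set $K$ contains the forward or the backward half-orbit of $x$ under $X_i$. Then for every open set $O\subset M$ the set $K\cap O$ is empty or nonmeagre.*

*Proof.* Let $K\cap O\neq\emptyset$. We show for $k=0,\dots,n$ that there is a $k$-dimensional submanifold $S\subset O$ in which $K\cap S$ is nonmeagre. For $k=0$ take a point of $K\cap O$.

Suppose that $S$ has been found for some $k<n$. By (T), apart from a nowhere dense subset, $S$ is covered by countably many relatively open sets $S'$ with the following property: for some $i$ and $\varepsilon>0$, the map $(x,t)\mapsto\varphi^{e_i}_tx$ embeds $S'\times(-\varepsilon,\varepsilon)$ into $O$. For one of them $K\cap S'$ is nonmeagre.

Reversing time if necessary, we may assume that the set $K^+$ of points of $S'$ whose forward half-orbit lies in $K$ is nonmeagre. By the Kuratowski–Ulam theorem, $K^+\times(0,\varepsilon)$ is nonmeagre in $S'\times(-\varepsilon,\varepsilon)$. Its image lies in $K$, which completes the induction. □

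**Lemma 3.** *Let $f$ satisfy (1.1). Suppose that every nonempty open set contains a nonempty open set on which $f$ is bounded above. Then $f$ is locally Lipschitz with respect to $d$.*

*Proof.* Let $K$ be the set of points having no neighbourhood on which $f$ is bounded above. It is closed and nowhere dense. If $s<0<t$ and neither $\varphi^{e_i}_sx$ nor $\varphi^{e_i}_tx$ belongs to $K$, then (1.2), applied to the points near $x$, shows that $x\notin K$. So Lemma 2 applies, and $K=\emptyset$.

The remaining step is known for $\alpha=0$ from [11]. Fix $x_0$. Choose an open neighbourhood $O$ of $x_0$ and numbers $\rho>0$, $C$ such that $\varphi^u_tx$ is defined and

$$f(\varphi^u_tx)+|\alpha|\rho^2/2<C\qquad\text{for } x\in O,\ |u|=1,\ |t|\le\rho.$$

By Lemma 1, $f(\varphi^u_\rho x)\ge f(x)+\rho f'_+(x;u)+\alpha\rho^2/2$. Using this for $u$ and $-u$, together with (1.1), we get

$$|f'_+(x;u)|\le\rho^{-1}(C-f(x)),\qquad x\in O,\ |u|=1.$$

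By Lemma 1, $f$ is locally Lipschitz along each integral curve of $X_u$. Hence $\log(C-f)$ is $\rho^{-1}$-Lipschitz along the arcs of these curves which lie in $O$. Almost shortest broken paths between points near $x_0$ stay in $O$. So $\log(C-f)$, and therefore $f$, is Lipschitz on a small $d$-ball about $x_0$. □

The following theorem needs no regularity assumption on the function and no restriction on the length of the brackets.

**Theorem 1.** *Let $X$ be a Hörmander system whose rank is at least $n-1$ on a dense subset of $M$. Then every function $f:M\to\mathbb R$ which satisfies (1.1) for some $\alpha\in\mathbb R$ is locally Lipschitz with respect to $d$.*

*Proof.* Let $O$ be a nonempty open set. Shrinking it around a point where the rank is maximal and renumbering the fields, we may assume that the rank on $O$ is a constant $r\in\{n-1,n\}$ and that $X_1,\dots,X_r$ are independent on $O$. Below $u\in\mathbb R^r\subset\mathbb R^m$.

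By Lemma 3, it suffices to find, for $k=0,\dots,n$, a $k$-dimensional submanifold $S\subset O$ on which $f$ is bounded above. For $k=0$ take a point. Suppose that $S$ has been found for some $k<n$. By (T), there is $x\in S$ at which $X_1,\dots,X_r$ are not all tangent to $S$.

Put $E(y,u)=\varphi^u_1y$. The map $E(x,\cdot)$ embeds a small ball $B\subset\mathbb R^r$ centred at $0$ onto a submanifold $H\subset O$. The set

$$B'=\{u\in B\mid X_u(x)\notin T_xS\}$$

is open and nonempty. We choose $u_0\in B'$ and a set $\sigma$ containing $z=E(x,u_0)$ as follows.

If $r=n$, take any $u_0\in B'$ and $\sigma=\{z\}$. If $r=n-1$, apply (T) to $H$ and choose $u_0\in B'$ so that some $X_j$ is not tangent to $H$ at $z$. Then let $\sigma=\{\varphi^{e_j}_\tau z\mid|\tau|\le\varepsilon\}$ with $\varepsilon$ small. This arc is transversal to the hypersurface $H$ at $z$.

In both cases $f$ is bounded above on $\sigma$, by (1.2). In both cases the implicit function theorem gives a smooth map $y\mapsto u(y)$, defined near $x$, with $u(x)=u_0$ and $E(y,u(y))\in\sigma$. Consider

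$$\Psi(y,t)=\varphi^{u(y)}_ty,\qquad y\in S\ \text{near } x,\quad 0\le t\le1.$$

Each curve $\Psi(y,\cdot)$ starts in $S$ and ends in $\sigma$. By (1.2), $f\circ\Psi$ is bounded above.

The derivative of $\Psi$ at $(x,0)$ has the image $T_xS+\mathbb RX_{u_0}(x)$, of dimension $k+1$. Hence, for small $t>0$, the map $\Psi$ embeds a neighbourhood of $(x,t)$ into $O$. Its image is the required submanifold of dimension $k+1$. □

**Corollary 1.** *If $n\le3$, then for every Hörmander system all functions satisfying (1.1) are locally Lipschitz with respect to $d$.*

*Proof.* By (T) applied to a point, the rank is everywhere positive. If it equals one on an open set, then all brackets lie there in the same line field. This is impossible for $n=3$. □

Theorem 1 extends the theorem of Balogh and Rickly [1], who also spread upper bounds along horizontal segments, from Heisenberg groups to systems with no group structure.

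**Remark 1.** For every Hörmander system, an $X$-convex function with the Baire property is locally Lipschitz. Indeed, the sets $\{f>j\}$, $j\in\mathbb N$, satisfy the hypothesis of Lemma 2. Every nonempty open set contains a nonempty open set in which one of them is meagre, and therefore empty. So Lemma 3 applies. Thus the functions constructed below cannot have the Baire property.

## 3. GENERIC ROTATIONS OF A SYSTEM

From now on the fields of the Hörmander system $X$ are linearly independent at every point, and $m\le n-2$. Then $m\ge2$ and $n\ge4$.

Let $\mathfrak{so}(m)$ be the space of real skew-symmetric matrices. Denote by $\mathcal R$ either of the following separable Fréchet spaces:

- the space $C^\infty(M,\mathfrak{so}(m))$, with locally uniform convergence of all derivatives;
- the space of maps $\mathbb R^n\to\mathfrak{so}(m)$ having entire extensions, with locally uniform convergence on $\mathbb C^n$.

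Both contain the polynomial maps, which are dense in the first one.

The Cayley transform $c(B)=(\mathrm{Id}+B)(\mathrm{Id}-B)^{-1}$ is an analytic diffeomorphism of $\mathfrak{so}(m)$ onto an open subset of $SO(m)$. Hence, for a unit vector $u$, the map $B\mapsto c(B)u$ is a submersion into the unit sphere. For $a\in\mathcal R$ define the *rotated system* $X^a$ by

$$X^a_u(x)=X_{v(x)}(x),\qquad v(x)=c(a(x))u. \tag{3.1}$$

Its flows are denoted by $\varphi^{a,u}_t$. The systems $X$ and $X^a$ are orthonormal frames of the same sub-Riemannian metric. In particular, $X^a$ is a Hörmander system with the same distance $d$.

A *line* of $X^a$ is an orbit of a field $X^a_u$ with $|u|=1$. Its parametrization is either injective or periodic. Orbits with $u'\ne\pm u$ have nonparallel tangents at their common points. Consequently, compact arcs of distinct lines have finitely many common points, and the parameter of a line is determined up to translation and sign.

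We need a form of the usual parametric transversality argument. We call a map $C^1$ if it is continuous and its derivative in each fixed direction exists and is continuous.

**Lemma 4.** *Let $\mathcal B$ be a separable Fréchet space and $Z$ a second countable manifold with $\dim Z<q$. Let $\Phi$ be a $C^1$ map from an open subset of $\mathcal B\times Z$ to $\mathbb R^q$. Then the zeros of $\Phi$ at which $D\Phi$ is surjective project to a meagre subset of $\mathcal B$.*

*Proof.* Let $(b,z)$ be such a zero. Choose a finite-dimensional subspace $E\subset\mathcal B$ such that $D\Phi$ is surjective on $E\times T_zZ$. Surjectivity persists on an open neighbourhood $O\times Z'$ of $(b,z)$. Let $Z''\subset Z'$ be a compact neighbourhood of $z$. The set $W$ of those $b'\in O$ for which $\Phi(b',\cdot)$ has a zero in $Z''$ is closed in $O$.

For each $b'\in O$, the zeros of $\Phi$ in $((b'+E)\cap O)\times Z'$ form a $C^1$ manifold of dimension less than $\dim E$. So $W$ meets $b'+E$ in a null set. Therefore $W$ is nowhere dense. Countably many neighbourhoods $O\times Z''$ cover all the zeros in question. □

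The next lemma says that, generically, no arc of a line is a normal or an abnormal extremal. Repeated differentiation of the extremal equations is a familiar tool for such statements; compare Chitour, Jean and Trélat [3]. Covectors are written as rows.

**Lemma 5.** *A generic $a\in\mathcal R$ has the following property. Let $|u|=1$, let $v$ be given by (3.1), and suppose that on an open interval $J$*

$$\dot x=X^a_u(x),\qquad\dot\lambda=-\lambda\,DX^a_u(x),\qquad \lambda X_w(x)=0\ \text{ for all } w\perp v(x). \tag{3.2}$$

*Then $\lambda=0$.*

*Proof.* Suppose that (3.2) holds with $\lambda\ne0$. Since $|v|=1$, the partial derivatives of $v$ are orthogonal to $v$. By the last condition in (3.2), they do not contribute to $\dot\lambda$. Thus $z=(x,\lambda)$ is an integral curve of the field

$$Y=\sum_i v_i(x)Y_i,\qquad Y_i(x,\lambda)=(X_i(x),-\lambda\,DX_i(x)).$$

For a vector field $V$ put $h_V(z)=\lambda V(x)$. Then $Y_ih_V=h_{[X_i,V]}$.

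We claim that there is a smooth map $\beta:M\times\mathbb R^n\to\mathbb R^m$, from a countable list independent of $a$, such that

$$\Theta(z):=\langle v(x),\beta(z)\rangle$$

vanishes identically along the curve, whereas $\beta$ does not.

If some $h_{X_i}$ does not vanish identically along the curve, take $\beta=h_{X_i}e_j-h_{X_j}e_i$ with $j\ne i$. This works because the vector $(h_{X_1},\dots,h_{X_m})$ is parallel to $v$. Otherwise, by the Hörmander condition, there is an iterated bracket $V$, of length at least one, such that $h_V$ vanishes identically along the curve and some $h_{[X_i,V]}$ does not. Take $\beta=(h_{[X_i,V]})_{i\le m}$. Then $\Theta=Yh_V$ vanishes along the curve. This proves the claim.

Put $q=2n+m$. The map

$$\Phi(a;z,u)=\big(\Theta(z),Y\Theta(z),\dots,Y^{q-1}\Theta(z)\big)$$

therefore has a zero with $\beta(z)\ne0$. The pair $(z,u)$ ranges over a manifold of dimension $q-1$. By Lemma 4, it remains to show that $D\Phi$ is surjective at every such zero.

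At such a zero $\beta(z)\perp v(x)$. Choose $B\in\mathfrak{so}(m)$ with $(Dc(a(x))B)u=\beta(z)$, and an affine function $\xi$ with $\xi(x)=0$ and $d\xi(X^a_u(x))=1$. Vary $a$ in the direction $\xi^jB$, where $0\le j<q$. The derivatives of $a$ at $x$ of order less than $j$ do not change. Hence $Y^i\Theta(z)$ does not change for $i<j$, while $Y^j\Theta(z)$ changes at the rate $j!\,|\beta(z)|^2\neq0$. These $q$ variations give an invertible triangular matrix. □

Denote by $\mathcal R_0$ the set of all $a$ with the property in Lemma 5.

**Lemma 6.** *Let $a\in\mathcal R_0$. Consider finitely many distinct lines $\ell$ of $X^a$, parametrized by $t\mapsto\varphi^{a,u_\ell}_ty_\ell$. On each of them take times $0=t_{\ell,0}<\dots<t_{\ell,r_\ell}$, not exceeding the least period if $\ell$ is periodic. Then the map*

$$(a',(y'_\ell))\longmapsto\big(\varphi^{a',u_\ell}_{t_{\ell,j}}y'_\ell\big)_{\ell,j}$$

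*has a surjective derivative at $(a,(y_\ell))$.*

*Proof.* Fix a line $x(t)=\varphi^{a,u}_ty$ and a time $T$. Let $\lambda(t)$ solve the second equation in (3.2). If $a$ is varied in the direction $b$, the variation $\zeta$ of $x(T)$ satisfies

$$\lambda(T)\zeta=\int_0^T\lambda(t)X_{w(t)}(x(t))\,dt,\qquad w(t)=\big(Dc(a(x(t)))\,b(x(t))\big)u. \tag{3.3}$$

This is continuous in $b$ for locally uniform convergence. The target is finite-dimensional and the polynomial maps are dense, so it suffices to prove surjectivity using smooth compactly supported $b$.

For $j\ge1$ let $\gamma_{\ell,j}$ be the closed arc of $\ell$ between the times $t_{\ell,j-1}$ and $t_{\ell,j}$. Any two of these arcs have finitely many common points. Choose a small ball about an interior point of $\gamma_{\ell,j}$ which misses all the other arcs. A variation supported in this ball moves only the points with indices $(\ell,j')$, $j'\ge j$.

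These variations move the point $(\ell,j)$ in every direction. Otherwise some nonzero covector $\lambda(t_{\ell,j})$ annihilates all of them. The arc is an embedded interval or circle, and $B\mapsto c(B)u$ is a submersion. Hence, on a short time interval $J$, the function $w$ in (3.3) can be any smooth function with compact support in $J$ and $w(t)\perp v(x(t))$, while $w=0$ outside $J$. It follows that (3.2) holds on $J$, which contradicts $a\in\mathcal R_0$.

Finally, $y'_\ell$ moves the point $(\ell,0)$ in every direction and does not affect the other lines. The derivative is thus block triangular with surjective diagonal blocks. □

## 4. SYSTEMS OF CORANK AT LEAST TWO

Fix $a\in\mathcal R$. A *configuration* is a set whose elements are points of $M$ and lines of $X^a$. A configuration containing a line need not contain the points of that line. An *incidence* is a pair $(p,\ell)$ with $p\in\ell$.

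Give each point the weight $n$, each nonperiodic line the weight $n+m-2$, and each periodic line the weight $m-1$. For a finite configuration $F$ put

$$\delta(F)=(\text{total weight of }F)-(n-1)(\text{number of incidences in }F).$$

This is the expected number of parameters on which $F$ depends.

If $A$ is any configuration disjoint from $F$, define $\delta(F/A)\in\mathbb Z\cup\{-\infty\}$ in the same way, counting also the incidences between $F$ and $A$. We call $A$ *strong* if $\delta(F/A)\ge0$ for every finite $F$ disjoint from $A$.

Functions of this type and strong sets come from the work of Hrushovski [5] in model theory. Wilkie [16] realized inequalities of a similar kind by entire functions. Here we obtain them from transversality and use them to solve convexity inequalities.

**Lemma 7.** *For generic $a\in\mathcal R$ there is a countable dense set $P\subset M$ which is a strong configuration.*

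*Proof.* Fix $k$. Let $a\in\mathcal R_0$, and suppose that distinct points $x_1,\dots,x_k$ belong to a finite configuration $F$ with $\delta(F)<nk$. We show that such $(a,x_1,\dots,x_k)$ form a meagre set.

We may discard the lines which pass through no point of $F$. Let $F$ have the points $x_1,\dots,x_N$, and let it have $I$ incidences and $L$ lines, $L_0$ of them periodic.

Parametrize each line so that its points belonging to $F$ occur at times $0=t_{\ell,0}<t_{\ell,1}<\cdots$. On a periodic line take these times within one period, and add the least period as a last time, at which the first point occurs again. We obtain equations

$$\varphi^{a,u_\ell}_{t_{\ell,j}}y_\ell-x_{i(\ell,j)}=0. \tag{4.1}$$

There are countably many possible patterns of indices. Fix one. Then (4.1) consists of $q=n(I+L_0)$ scalar equations.

Regard $(a,x_1,\dots,x_k)\in\mathcal R\times\mathbb R^{nk}$ as the parameter. The remaining points, the pairs $(y_\ell,u_\ell)$ and the nonzero times range over a manifold $Z$ with

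$$\dim Z=n(N-k)+(n+m-1)L+(I+L_0-L).$$

Hence

$$\dim Z-q=n(N-k)+(n+m-2)L-(n-1)(I+L_0). \tag{4.2}$$

The right-hand side equals $\delta(F)-nk<0$. The left-hand side of (4.1) is a $C^1$ map on an open set, and by Lemma 6 its derivative at our solution is surjective. Lemma 4 gives the assertion.

It follows that, for generic $(a,p_1,p_2,\dots)\in\mathcal R\times M^{\mathbb N}$, the points $p_j$ are distinct and dense, and for each $k$ every finite configuration containing $p_1,\dots,p_k$ has $\delta\ge nk$. By the Kuratowski–Ulam theorem, such a sequence exists for generic $a$. Put $P=\{p_1,p_2,\dots\}$. If $F$ is finite and disjoint from $P$, then

$$\delta(F/P)=\inf_k\big(\delta(F\cup\{p_1,\dots,p_k\})-nk\big)\ge0.\ \square$$

A *convex datum* on a configuration $A$ assigns a number $f(p)$ to each point $p\in A$, and a finite convex function $g_\ell$ of the parameter to each line $\ell\in A$. We require that $g_\ell$ be constant if $\ell$ is periodic, and that $g_\ell(p)=f(p)$ for every incidence in $A$.

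The following lemma is the place where the inequality $m\le n-2$ is essential.

**Lemma 8.** *Let $A$ be strong, and let $F$ be a finite configuration disjoint from $A$. Then every convex datum on $A$ extends to $A\cup F$.*

*Proof.* Since $A$ is strong, each line of $F$ contains finitely many points of $A$. Since $n-2(n-1)<0$, each point of $F$ lies on at most one line of $A$.

Let $G$ be the finite set consisting of the points of $F$ and the points of $A$ on lines of $F$. Call $p\in G$ *fixed* if it belongs to $A$ or lies on a line of $A$, and *free* otherwise. The datum determines one value $f(p)$ at each fixed point.

We seek values at the free points which satisfy the following linear inequalities for the lines $\ell\in F$:

- if $\ell$ is nonperiodic, the second divided difference of $f$ at any three consecutive points of $G\cap\ell$ is nonnegative;
- if $\ell$ is periodic, $f(p)-f(p')\ge0$ for all $p,p'\in G\cap\ell$.

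Given a solution, piecewise affine interpolation, continued affinely beyond the extreme points, provides the functions $g_\ell$. On a line with at most one point of $G$ we take a constant.

Suppose that there is no solution. By the Farkas lemma, some nonnegative combination of the left-hand sides has zero coefficients at all free points and a negative value. Group its terms by lines, and write it as $\sum_\ell\sum_p\mu_\ell(p)f(p)$.

Each $\mu_\ell$ has sum zero. If $\mu_\ell\ne0$, it therefore has a positive coefficient. If moreover $\ell$ is nonperiodic, it has at least two, at the first and the last point of its support, since a second divided difference has the signs $+,-,+$. As $m\le n-2$, we have

$$n+m-2\le2(n-2),\qquad m-1\le n-2.$$

So the weight of each line with $\mu_\ell\neq0$ is at most $n-2$ times the number of its positive coefficients.

Let $G'$ be the union of the supports of the $\mu_\ell$. Let $F'\subset F$ consist of the lines with $\mu_\ell\ne0$ and the points of $G'\setminus A$. For $p\in G'$ let $k^+(p)$ and $k^-(p)$ be the numbers of lines with $\mu_\ell(p)>0$ and $\mu_\ell(p)<0$, respectively.

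Put $\omega(p)=n$ if $p$ is free, and $\omega(p)=0$ if $p\in A$. For the remaining fixed points put $\omega(p)=n-(n-1)=1$, which accounts for the incidence with a line of $A$. Uncounted incidences only decrease $\delta$, so

$$\begin{aligned}\delta(F'/A)&\le\sum_{p\in G'}\Big(\omega(p)+(n-2)k^+(p)-(n-1)\big(k^+(p)+k^-(p)\big)\Big)\\&=\sum_{p\in G'}\big(\omega(p)-k^+(p)-(n-1)k^-(p)\big).\end{aligned} \tag{4.3}$$

At a free point the coefficients cancel. Thus $k^+(p)\ge1$ and $k^-(p)\ge1$, and the term in (4.3) is nonpositive. At a fixed point $\omega(p)\le1$ and $k^+(p)+k^-(p)\ge1$. The term is again nonpositive, and it is negative if $k^-(p)\ge1$.

The function $\sum_\ell\mu_\ell$ is nonzero, has sum zero, and vanishes at the free points. Hence $k^-(p)\ge1$ at some fixed point. Therefore $\delta(F'/A)<0$, although $A$ is strong. □

The following theorem shows that Theorem 1 is sharp for every bracket-generating distribution of larger corank.

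**Theorem 2.** *Let $X$ be a Hörmander system of $m\le n-2$ pointwise linearly independent fields. For generic $a\in\mathcal R$ there is a countable dense set $P\subset M$ such that every function $P\to\mathbb R$ extends to an $X^a$-convex function $M\to\mathbb R$.*

*In particular, some function satisfies (1.1) for the system $X^a$ with $\alpha=0$ and has a graph which is dense in $M\times\mathbb R$.*

*Proof.* Take $P$ from Lemma 7. A function on $P$ is a convex datum. Order its extensions to convex data on strong configurations by inclusion.

The union of a chain of strong configurations $A_\iota$ is strong, since $\delta(F/\bigcup A_\iota)=\inf_\iota\delta(F/A_\iota)$ for $F$ disjoint from the union. By Zorn's lemma there is a maximal extension. Let $A$ be its domain.

Suppose that some point or line does not belong to $A$. Among the finite configurations $F$ which contain it and are disjoint from $A$, choose one minimizing the nonnegative integer $\delta(F/A)$. For every finite $F'$ disjoint from $A\cup F$,

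$$\delta(F'/A\cup F)=\delta(F\cup F'/A)-\delta(F/A)\ge0.$$

So $A\cup F$ is strong, and Lemma 8 contradicts maximality.

Thus $A$ contains all points and all lines. The function $f$ is defined on $M$ and coincides on each line $\ell$ with the convex function $g_\ell$. For the last assertion, prescribe values on $P$ whose graph is dense, and use Lemma 1. □

Theorems 1 and 2 give the following characterization.

**Corollary 2.** *Let $X$ be a Hörmander system of $m$ pointwise linearly independent fields on $M\subset\mathbb R^n$. Then the following statements are equivalent:*

*(i) $n-m\le1$;*

*(ii) for every smooth orthonormal frame of the sub-Riemannian metric defined by $X$, all functions satisfying (1.1) for that frame are continuous.*

**Example 1.** On $\mathbb R^5$ consider

$$X_1=\partial_1,\qquad X_2=\partial_2+x_1\partial_4,\qquad X_3=\partial_3+x_1\partial_5.$$

These are the left-invariant horizontal fields of a Carnot group of step two. By Rickly's theorem [14], all $X$-convex functions on $\mathbb R^5$ are locally Lipschitz. By Theorem 2, this fails after suitable real-analytic rotations, which can be taken arbitrarily close to the identity in the $C^\infty$ topology on compact sets. The distribution and the distance remain the same. The argument applies to every Carnot group of step two whose second layer has dimension at least two.

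**Example 2.** For $n\ge4$ the fields

$$X_1=\partial_1,\qquad X_2=\partial_2+x_1\partial_3+\dots+x_1^{n-2}\partial_n$$

satisfy the hypotheses of Theorem 2. Hence the statement of Corollary 1 is false in every dimension $n\ge4$.

When the corank exceeds the rank, even the vanishing of the second-order derivatives does not give continuity.

**Theorem 3.** *Let $X$ be a Hörmander system of $m$ pointwise linearly independent fields, and let $n\ge2m+1$. For generic $a\in\mathcal R$ there is a countable dense set $P\subset M$ such that every function $P\to\mathbb R$ extends to a function on $M$ which is affine along every line of $X^a$. In particular, for the system $X^a$ there is a function with dense graph and $f''_+\equiv0$.*

*Proof.* Let $\mathcal V$ be the space of finitely supported real functions on $M$. Call $\mu\in\mathcal V$ a *relation on the line* $\ell$ if it is supported on $\ell$, has sum zero and, when $\ell$ is nonperiodic, satisfies $\sum_p\mu(p)t(p)=0$. Here $t(p)$ is the parameter of $p$. Let $\mathcal N$ be the span of all relations.

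A linear functional on $\mathcal V$ which vanishes on $\mathcal N$ is the same thing as a function affine along all lines. It therefore suffices to find a countable dense set $P$ which supports no nonzero element of $\mathcal N$. As at the end of the proof of Lemma 7, this follows from the next claim: for each $k\ge1$, the tuples $(a,x_1,\dots,x_k)$, with $a\in\mathcal R_0$ and distinct $x_i$, for which $\{x_1,\dots,x_k\}$ is the support of an element of $\mathcal N$, form a meagre set.

Write such an element as $\sum\mu_\ell$, with nonzero relations on distinct lines. Consider the bipartite graph whose edges are the pairs $(p,\ell)$ with $\mu_\ell(p)\ne0$. Discard its components which contain none of $x_1,\dots,x_k$. Let the rest have $N$ points, $I$ edges and $L$ lines, $L_0$ of them periodic. Write the equations (4.1) for these edges, and adjoin the $I$ nonzero numbers $\mu_\ell(p)$ to the unknowns.

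The sum of these numbers vanishes at each vertex other than $x_1,\dots,x_k$. These $L+N-k$ linear equations are independent. Indeed, the coefficients of a linear dependence, extended by zero to $x_1,\dots,x_k$, have sum zero at the two ends of each edge, so they vanish on every component. For given $\mu$, the times on each nonperiodic line satisfy one nontrivial linear equation.

Thus the unknowns range over a manifold $Z$ whose dimension differs from the one in (4.2) by $(I-L-N+k)-(L-L_0)$. We get

$$\dim Z-q=(n-1)(N-k)+(n+m-4)(L-L_0)+(m-2)L_0-(n-2)I.$$

The points $x_1,\dots,x_k$ have degree at least one, and the other points have degree at least two. Hence $N-k\le(I-k)/2$.

Nonperiodic lines have degree at least three, and periodic lines at least two. Since $n\ge2m+1$, we have $n+m-4\le3(n-3)/2$ and $m-2\le n-3$. So the two terms coming from the lines are together at most $(n-3)I/2$. Therefore

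$$\dim Z-q\le\frac{(n-1)(I-k)}2+\frac{(n-3)I}2-(n-2)I=-\frac{(n-1)k}2<0.$$

Lemma 6 does not vary the times, so the derivative of the left-hand side of (4.1) is still surjective. There are countably many patterns, and Lemma 4 proves the claim. □

**Remark 2.** Le Donne, Morbidelli and Rigot [9] proved, without regularity assumptions, that horizontally affine functions on Carnot groups of step two are polynomials. By Theorem 3, this also fails after a generic rotation when $n\ge2m+1$. We do not know whether the bound $2m+1$ is optimal. Theorems 2 and 3 concern generic rotations and do not decide the question for a prescribed frame, such as a left-invariant one.

## REFERENCES

1. Balogh, Z. M., M. Rickly. Regularity of convex functions on Heisenberg groups. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, **2**, 2003, 847–868.
2. Bardi, M., F. Dragoni. Convexity and semiconvexity along vector fields. *Calc. Var. Partial Differential Equations*, **42**, 2011, 405–427.
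3. Chitour, Y., F. Jean, E. Trélat. Genericity results for singular curves. *J. Differential Geom.*, **73**, 2006, 45–73.
4. Danielli, D., N. Garofalo, D.-M. Nhieu. Notions of convexity in Carnot groups. *Comm. Anal. Geom.*, **11**, 2003, 263–341.
5. Hrushovski, E. A new strongly minimal set. *Ann. Pure Appl. Logic*, **62**, 1993, 147–166.
6. Huang, L. R., K. F. Ng. On lower bounds of the second-order directional derivatives of Ben-Tal, Zowe, and Chaney. *Math. Oper. Res.*, **22**, 1997, 747–753.
7. Ivanov, V. I. On lower bounds of the second-order Dini directional derivatives. *Annuaire Univ. Sofia Fac. Math. Inform.*, **96**, 2004.
8. Krener, A. J. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, **12**, 1974, 43–52.
9. Le Donne, E., D. Morbidelli, S. Rigot. Horizontally affine functions on step-2 Carnot algebras. arXiv:2004.08129.
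10. Magnani, V. Lipschitz continuity, Aleksandrov theorem and characterizations for H-convex functions. *Math. Ann.*, **334**, 2006, 199–233.
11. Magnani, V., M. Scienza. Regularity estimates for convex functions in Carnot–Carathéodory spaces. *Rev. Mat. Iberoam.*, **32**, 2016, 835–858.
12. Montgomery, R. A tour of subriemannian geometries, their geodesics and applications. Amer. Math. Soc., Providence, 2002.
13. Oxtoby, J. C. Measure and category. Springer, New York, 1980, 2nd edition.
14. Rickly, M. First-order regularity of convex functions on Carnot groups. *J. Geom. Anal.*, **16**, 2006, 679–702.
15. Sun, M., X. Yang. Lipschitz continuity for H-convex functions in Carnot groups. *Commun. Contemp. Math.*, **8**, 2006, 1–8.
16. Wilkie, A. J. Liouville functions. In: *Logic Colloquium 2000*, Lect. Notes Log., **19**, Assoc. Symbol. Logic, 2005, 383–391.
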